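\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calO}{\mathcal{O}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}

\title{PeZeQ: Personalized Zero-Delay Quantization\\ with Optimal Distortion Redundancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-delay lossy code describes each source symbol at a fixed rate as soon as it arrives. A universal code aims to do so, on every sequence of length $T$, almost as well as the best quantizer chosen in hindsight. It must learn the quantization levels and also convey them to the decoder over the channel that carries the data. The best known bounds on the resulting distortion redundancy are $\calO(\log T/\sqrt T)$ for scalar quantizers and $\calO(\sqrt{\log T/T})$ for a finite class of reference codes, against a lower bound of order $1/\sqrt T$. We close both gaps. Our scheme, PeZeQ, treats blocks of the source as the clients of a personalized learning problem, each tied to a global model by a quadratic penalty. One bit per block attains the value of this problem, and the gain from personalization pays for both the staleness of the global model and its transmission. We obtain the minimax rate $\Theta(1/\sqrt T)$ for scalar quantizers. For $N$ reference codes with decoder memory $s$ we obtain $\calO(\sqrt{(s+1)\log N/T})$ for large $T$, which is optimal in $s$, $N$ and $T$. No common randomness is used.
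\end{abstract}

\section{Introduction}\label{sec:intro}

Universal zero-delay coding is the task of compressing a stream symbol by symbol without a statistical model of it \cite{LL01}. In the basic instance, the encoder observes $x_t\in[0,1]$ and sends one of $M$ channel symbols, and the decoder immediately outputs a reproduction $\hat x_t$. The encoder may toss private coins. The figure of merit is the worst-case expected \emph{distortion redundancy}
\begin{align}\label{eq:scalar}
\calR_T:=\sup_{x_1,\dots,x_T}\Big(\E\,\frac1T\sum_{t=1}^T(x_t-\hat x_t)^2-\min_{\mathbf c\in[0,1]^M}\frac1T\sum_{t=1}^T\min_{i\in[M]}(x_t-c_i)^2\Big).
\end{align}
Linder and Lugosi \cite{LL01} showed in 2001 that $\calR_T$ can be made to vanish. No code does better than order $1/\sqrt T$ \cite{GLL04}, and successive improvements have come within a logarithmic factor of this bound (Table~\ref{tab:rates}). The remaining factor has a plausible explanation. A learner with regret $\calO(\sqrt T)$ may have to change its quantizer about $\sqrt T$ times. For each change the decoder apparently needs to learn when it occurs and what the new levels are, and either piece of information takes about $\log T$ bits.

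In this paper we show that the logarithm is unnecessary. Our scheme has a formal resemblance to QuPeL, the method of Ozkara, Singh, Data and Diggavi \cite{OSDD21} for training quantized models in federated learning. QuPeL makes the quantization levels optimization variables and updates them by proximal steps. Each client deploys its own low-precision model, which a quadratic penalty ties to a full-precision global model that is synchronized only periodically. The resemblance can be seen in a single stream by regarding \emph{each block of consecutive symbols as a client}. A block that disagrees with the global model makes that model stale and forces it to move, which costs distortion and bits. Such a block also has the most to gain from personalization, and we prove that the gain covers both costs.

\begin{table}[h]
\centering
\begin{tabular}{lcc}\toprule
 & Fixed finite class & $M$-level scalar quantizers\\\midrule
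Linder and Lugosi \cite{LL01} & -- & $T^{-1/5}\log T$\\
Weissman and Merhav \cite{WM02} & $T^{-1/3}$ & $T^{-1/3}\log T$\\
Gy\"orgy and Neu \cite{GN14} & $T^{-1/2}\sqrt{\log T}$ & $T^{-1/2}\log T$\\
This paper (optimal) & $T^{-1/2}$ & $T^{-1/2}$\\\bottomrule
\end{tabular}
\caption{Upper bounds on the distortion redundancy as functions of $T$.}\label{tab:rates}
\end{table}

\subsection{Our Contributions}
\begin{itemize}
\item For any class of $N$ limited-delay codes with decoder memory $s$, we construct a code with redundancy at most $7\sqrt{(s+1)\ln N/T}$ plus lower-order terms (Theorem~\ref{thm:finite}). The main tool is a causal one-bit procedure that attains the minimum of a penalized personalization objective up to an additive constant (Lemma~\ref{lem:local}).
\item By personalizing at several precisions, we extend the construction to infinite classes (Theorem~\ref{thm:general}). For scalar quantizers this gives $\limsup_T\sqrt T\,\calR_T\le C$, with $C$ independent of $M$. The rate $1/\sqrt T$ also holds for vector quantizers under any bounded Lipschitz distortion (Corollary~\ref{cor:quant}).
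\item We show that the leading term of Theorem~\ref{thm:finite} is optimal in $s$, $N$ and $T$ simultaneously. We also include a short proof of the known lower bound for scalar quantizers (Proposition~\ref{prop:lower}).
\end{itemize}
As in \cite{WM02,GN14}, the source sequence is arbitrary but fixed in advance, and distortion is averaged over the encoder's coins. There is no side channel, and every control bit takes the place of a data symbol.

\subsection{Related Work}
Our work relates to three lines of research.

\paragraph{Limited-delay coding of individual sequences.}
The scheme of \cite{LL01} needs randomness shared with the decoder. Weissman and Merhav \cite{WM02} removed this requirement and introduced general reference classes with limited delay and memory. Gy\"orgy, Linder and Lugosi \cite{GLL04} gave efficient implementations and the $\Omega(1/\sqrt T)$ lower bound. The closest work to ours is that of Gy\"orgy and Neu \cite{GN14}, who reached the bounds in Table~\ref{tab:rates} by changing codes rarely, at data-dependent times. We know of no later improvement of their rates.

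\paragraph{Prediction with few switches or little communication.}
We use exponential weights \cite{CL06}, and we couple successive samples to avoid switches, as in \cite{KV05,GVW10}. Acting on the loss at one random time is the principle of label-efficient prediction \cite{CLS05}. Kanade, Liu and Radunovi\'c \cite{KLR12} offset part of the regret of a block-level forecaster by running a step-level forecaster inside randomly chosen blocks, in which they communicate at every step. This is the nearest precedent we know for our cancellation argument. For infinite classes we use chaining for individual sequences \cite{CL99,GG15}, in the form of nested exponential weights \cite{MMRZ22}.

\paragraph{Personalization.}
Quadratic penalties between personal and global models appear in \cite{DTN20,HR20}. QuPeL \cite{OSDD21} combines them with learned quantization levels and client-dependent precision. Heterogeneity of the clients enters its analysis as an error term, whereas here it is the source of the gain. Our objective has a similar form, and we use none of its convergence theorems.

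\subsection{Paper Organization}
Section~\ref{sec:problem} sets up the model and the personalized objective. Sections~\ref{sec:finite} and~\ref{sec:general} present the algorithms and results for finite and infinite classes, and Sections~\ref{sec:proof1} and~\ref{sec:proof2} contain the proofs. Lower bounds are in Section~\ref{sec:lower}. The supporting claims are proved in the appendices.

\section{Problem Formulation}\label{sec:problem}

Fix $M\ge2$, a horizon $T\ge2$, a delay $\delta\ge0$, and a distortion measure $d(x,\hat x)$ on arbitrary source and reproduction alphabets. A \emph{code} sends $y_t=e_t(x_1,\dots,x_{t+\delta},\omega)\in[M]$ and reproduces $\hat x_t=\psi_t(y_1,\dots,y_t)$. The randomness $\omega$ is known only to the encoder. A code has \emph{decoder memory} $s$ if $\psi_t$ depends only on $y_{t-s},\dots,y_t$, where indices below $1$ are omitted.

Let $\calA$ be a class of deterministic reference codes with the same $M$ and $\delta$. We make two assumptions throughout.

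\smallskip
{\bf A.1} \textit{(Bounded distortion):} $0\le d\le1$.

{\bf A.2} \textit{(Limited memory):} Every code in $\calA$ has decoder memory $s$. We write $\kappa:=s+1$.
\smallskip

For a fixed source sequence, let $\ell_t(a)$ be the distortion of $a\in\calA$ at time $t$. The redundancy of a code is
\begin{align}\label{eq:red}
\calR_T:=\sup_{x_1,x_2,\dots}\frac1T\Big(\E\sum_{t=1}^Td(x_t,\hat x_t)-\inf_{a\in\calA}\sum_{t=1}^T\ell_t(a)\Big).
\end{align}
We compare reference codes by the pseudometric $\Delta(a,a'):=\sup|\ell_t(a)-\ell_t(a')|\le1$, where the supremum is over all times and source sequences.

\subsection{Selecting Reference Codes over the Data Channel}

A \emph{selection rule} releases nonempty binary messages at times $1=t_1<t_2<\cdots$, subject to three conditions.
\begin{enumerate}
\item The $i$th message is computed from $\ell_1,\dots,\ell_{t_i-1}$ and private randomness.
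\item The earlier messages determine $t_i$ (possibly $\infty$) and a prefix-free set containing the $i$th message.
\item The first $i$ messages determine one code in $\calA$, which is the active code $\alpha_t$ for all $t_i\le t<t_{i+1}$.
\end{enumerate}
The second condition means that the timing of a message carries no free information.

\begin{claim}\label{claim:embed}
Every selection rule yields a code with delay $\delta$ such that
$\sum_{t=1}^Td(x_t,\hat x_t)\le\sum_{t=1}^T\ell_t(\alpha_t)+\kappa\beta$, where $\beta$ is the total length of the messages.
\end{claim}

\subsubsection{Two Approaches}
Suppose that $|\calA|=N$ and $s=0$. The first approach \cite{WM02} selects one code for each block of $B$ symbols. Timing is then free, but the selection is stale. The total excess distortion is of order $\sqrt{TB\log N}+(T/B)\log N$, which is at best of order $T^{2/3}$. The second approach \cite{GN14} permits a change at any time and makes changes rare. The selection is then up to date, but each change takes order $\log T+\log N$ symbols to mark and describe.

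\subsubsection{A Personalized Objective}
We keep a fixed \emph{synchronization gap} $B$. Let $n=\lceil T/B\rceil$, let $I_b=\{(b-1)B+1,\dots,bB\}$ for $b\in[n]$, and let $L_b=\sum_{t\in I_b}\ell_t$, where we set $\ell_t\equiv0$ for $t>T$.

During block $b$ the decoder holds \emph{two} codes $a,a'$, with $\Delta(a,a')\le\rho$ for some $\rho>0$. Their even mixture represents the global model. The personal model of the block is the mixture with weights $\frac12+u$ and $\frac12-u$. As in \cite{OSDD21}, we penalize its deviation from the global model quadratically:
\begin{align}\label{eq:F}
F_b(u;a,a'):=\big(\tfrac12+u\big)L_b(a)+\big(\tfrac12-u\big)L_b(a')+\rho B\,u^2 .
\end{align}
Since $|L_b(a)-L_b(a')|\le\rho B$, the minimizer lies in $[-\frac12,\frac12]$, and
\begin{align}\label{eq:minF}
\min_uF_b(u;a,a')=\frac{L_b(a)+L_b(a')}2-\frac{(L_b(a)-L_b(a'))^2}{4\rho B}.
\end{align}
The last term is the gain from personalization. The minimizer depends on the entire block, which the encoder has not yet seen. We will nevertheless attain the value \eqref{eq:minF}, up to $\rho/4$, causally and with one bit.

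\subsection{Examples of Reference Classes}
Let $N_j$ be the least size of a set $A_j\subseteq\calA$ such that every code in $\calA$ is within $\Delta$-distance $2^{-j}$ of $A_j$. The quantizer with levels $\mathbf c=(c_1,\dots,c_M)$ is the reference code with $\delta=s=0$ that sends the index of a best level, so that $\ell_t(\mathbf c)=\min_id(x_t,c_i)$.

\begin{claim}\label{claim:entropy}
(i) For the scalar quantizers in \eqref{eq:scalar}, $\ln N_j\le\min\{Mj,\,C_02^{j/2}\}$, where $C_0$ is an absolute constant.

(ii) Suppose that the levels range over $[0,1]^q$ and that $|d(x,c)-d(x,c')|\le K\|c-c'\|_\infty$ for some $K\ge1$. Then $\ln N_j\le Mq(j+\ln K)$.
\end{claim}

\section{Personalization for Finite Reference Classes}\label{sec:finite}

In this section $|\calA|=N\ge2$. The global model is a probability vector on $\calA$, which the encoder keeps in full precision and updates by entropic proximal steps. Let $p$ be a positive probability vector on a finite set, let $f$ be a function on that set, and let $\eta>0$. The minimizer and the minimum of $\langle p',f\rangle+\frac1\eta\KL(p'\|p)$ over probability vectors $p'$ are
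\begin{align}\label{eq:prox}
\prox_\eta(p,f):=\frac{p\,e^{-\eta f}}{\langle p,e^{-\eta f}\rangle},\qquad \env_\eta(p,f):=-\frac1\eta\ln\langle p,e^{-\eta f}\rangle .
\end{align}

\begin{algorithm}[h]
\caption{Personalized Selection from a Finite Class}\label{alg:finite}
{\bf Input:} Class $\calA$; synchronization gap $B$; learning rate $\eta$.
\begin{algorithmic}[1]
\STATE Draw $\tau$ uniformly from $[B]$, and let $p_1$ be uniform on $\calA$
\FOR{$b=1$ {\bf to} $n$}
\STATE Draw $(a_b,a_b')\sim\Pi_b:=p_b\otimes p_b$, maximally coupled with the previous pair if $b>1$
\STATE \textsc{Sync}$(a_b,a_b')$
\STATE \textsc{Personalize}$(a_b,a_b',1,\tau)$
\STATE $p_{b+1}=\prox_\eta(p_b,L_b)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Description of the Algorithm}
The maximal coupling in line 3 works as follows. The previous pair $w$ is kept with probability $\min\{1,\Pi_b(w)/\Pi_{b-1}(w)\}$. Otherwise a new pair is drawn with probabilities proportional to $(\Pi_b-\Pi_{b-1})^+$. The result has law $\Pi_b$, and the probability of a change is the total variation distance between $\Pi_{b-1}$ and $\Pi_b$. These draws use coins independent of $\tau$.

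\textsc{Sync} (line 4) releases a message at the first time of $I_b$. The message is the bit $0$ if the pair is unchanged. If the pair has changed, or if $b=1$, it is the bit $1$ followed by the indices of the two codes, which take $\Lambda:=2\lceil\log_2N\rceil$ bits. The message of the first block also contains $\tau$, in $\lceil\log_2B\rceil$ bits.

\textsc{Personalize}$(a,a',\rho,\tau)$ (line 5) keeps $a$ active for the first $\tau$ symbols of the block. If $\tau<B$, let $z$ be the value of $\ell_t(a)-\ell_t(a')$ at the $\tau$th symbol. At the next time the procedure releases one random bit, which selects
\begin{align*}
a\ \text{ with probability }\ \frac12-\frac z{2\rho},\qquad a'\ \text{ with probability }\ \frac12+\frac z{2\rho}.
\end{align*}
The selected code is active for the rest of the block.

The same $\tau$ is used in every block, so the first message determines all later release times. Hence Algorithm~\ref{alg:finite} is a selection rule, and Claim~\ref{claim:embed} turns it into a code.

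\subsection{Redundancy Result}
Here and below, $\calO(\cdot)$ in a formal statement hides only absolute constants.

\begin{theorem}\label{thm:finite}
Let $|\calA|=N\ge2$, and assume {\bf A.1} and {\bf A.2}. With $B=\lceil\sqrt{\kappa T/\ln N}\,\rceil$ and $\eta=1/(4B)$, the code obtained from Algorithm~\ref{alg:finite} satisfies
\begin{align*}
\calR_T\le7\sqrt{\frac{\kappa\ln N}T}+\calO\Big(\frac{\kappa\,(\ln^3N+\ln(\kappa T))}T\Big).
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:proof1}. For $s=0$, the leading term has the order of the regret per round for prediction with $N$ experts, where communication is free.

\section{PeZeQ: Personalization with Learned Quantization Levels}\label{sec:general}

We now let the quantization levels vary continuously. Applying Theorem~\ref{thm:finite} to a fine grid gives only $\sqrt{M\log T/T}$. However, the gain in \eqref{eq:minF} is inversely proportional to $\rho$. Personalizing between \emph{nearby} quantizers therefore lets us learn the fine digits of the levels at a higher rate than the coarse ones. We need one more assumption.

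\smallskip
{\bf A.3} \textit{(Total boundedness):} $N_j<\infty$ for every $j$.
\smallskip

Let $J=\lceil\frac12\log_2T\rceil$. For $j\in[J]$ define
\begin{align}\label{eq:params}
\rho_j:=2^{3-j},\qquad h_j:=1+\ln N_j,\qquad\Gamma:=\sum_{i=1}^J\sqrt{\rho_ih_i},\qquad\pi_j:=\frac{\sqrt{\rho_jh_j}}\Gamma,\qquad\eta_j:=\frac{\pi_j}{10\rho_jB}.
\end{align}
Build a tree whose nodes at depth $j\in\{0,\dots,J\}$ are the elements of a smallest set $A_j$ as in the definition of $N_j$. Since $\Delta\le1$, there is a single root $o$. The parent of a node at depth $j\ge1$ is a nearest element of $A_{j-1}$. Delete every internal node that has no descendant at depth $J$. A leaf is within $\sum_{i\ge j-1}2^{-i}=2^{2-j}$ of its ancestor at depth $j-1$. Therefore
\begin{align}\label{eq:diam}
\Delta(a,a')\le\rho_j\quad\text{whenever the leaves $a,a'$ have a common ancestor at depth $j-1$.}
\end{align}

\begin{algorithm}[h]
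\caption{PeZeQ: Personalized Zero-Delay Quantization}\label{alg:general}
{\bf Input:} The tree; synchronization gap $B$; the parameters \eqref{eq:params}.
\begin{algorithmic}[1]
\STATE Draw $\tau$ uniformly from $[B]$ and, independently, a precision $k\sim(\pi_1,\dots,\pi_J)$
\STATE For each internal node $v$, let $p_1^v$ be uniform on the children of $v$
\FOR{$b=1$ {\bf to} $n$}
\STATE Draw $(a_b,a_b')\sim\Pi_b^k$, maximally coupled with the previous pair if $b>1$
\STATE \textsc{Sync}$(a_b,a_b')$
\STATE \textsc{Personalize}$(a_b,a_b',\rho_k,\tau)$
\STATE Set $m_b(a)=L_b(a)$ for every leaf $a$
\FOR{$j=J$ {\bf down to} $1$, and each node $v$ at depth $j-1$}
\STATE $m_b(v)=\env_{\eta_j}(p_b^v,m_b)$ and $p_{b+1}^v=\prox_{\eta_j}(p_b^v,m_b)$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Description of the Algorithm}
The global model is now the family $(p_b^v)_v$. It defines a random path $o=v_0,v_1,\dots,v_J$, in which $v_i$ is drawn from $p_b^{v_{i-1}}$. To sample from $\Pi_b^j$ (line 4), draw the path down to depth $j-1$, continue it twice independently, and return the two leaves. By \eqref{eq:diam} they are within $\rho_j$ of each other, so line 6 is well defined. \textsc{Sync} now uses $\Lambda:=2\lceil\log_2N_J\rceil$ bits for a pair. The decoder needs neither $k$ nor the global model.

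After the block, the encoder updates the global model from the leaves upward (lines 7--9). In line 9, $m_b$ is restricted to the children of $v$. Thus each node takes a proximal step and passes the optimal value of that step to its parent.

\subsection{Redundancy Result}

\begin{theorem}\label{thm:general}
Assume {\bf A.1}--{\bf A.3}. With $B=\lceil\sqrt{\kappa T}/\Gamma\rceil$, the code obtained from Algorithm~\ref{alg:general} satisfies
\begin{align*}
\calR_T\le14\,\Gamma\sqrt{\frac\kappa T}+\calO\Big(\frac{\kappa\,\Gamma\,h_J^{5/2}}{T^{3/4}}+\frac{\kappa\ln(\kappa T)}T\Big).
\end{align*}
\end{theorem}

The proof is in Section~\ref{sec:proof2}. For quantizers we have $\kappa=1$. In case (i) of Claim~\ref{claim:entropy}, $\Gamma=\calO(\sum_j2^{-j/4})=\calO(1)$ and $h_J=\calO(M\ln T)$. In case (ii), $\Gamma=\calO(\sqrt{Mq\ln(2K)})$ and $h_J=\calO(Mq\ln(KT))$. Substituting these bounds gives the following.

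\begin{corollary}\label{cor:quant}
(i) For $M$-level scalar quantizers on $[0,1]$ under squared error, PeZeQ is a zero-delay code with
\begin{align*}
\calR_T=\calO\Big(\frac1{\sqrt T}+\frac{(M\ln T)^{5/2}}{T^{3/4}}\Big).
\end{align*}
(ii) For the vector quantizers of Claim~\ref{claim:entropy}(ii), $\limsup_{T\to\infty}\sqrt T\,\calR_T=\calO(\sqrt{Mq\ln(2K)})$.
\end{corollary}

Together with Proposition~\ref{prop:lower}(i), this shows that for every fixed $M\ge2$ the minimax value of \eqref{eq:scalar} has exact order $1/\sqrt T$.

\begin{remark}
The horizon need not be known. Our proofs bound $\E[\sum_t\ell_t(\alpha_t)+\kappa\beta]-\sum_t\ell_t(a)$ for all losses in $[0,1]$ that are $1$-Lipschitz with respect to $\Delta$. A run that is stopped early obeys the same bound, because the remaining losses can be set to zero. Restarting the selection rule with horizons $2,4,8,\dots$ thus gives, for each fixed class in Theorem~\ref{thm:finite} or Corollary~\ref{cor:quant}, a single code with redundancy of order $1/\sqrt T$ for all $T$.
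\end{remark}

\section{Proof of Theorem~\ref{thm:finite}}\label{sec:proof1}

The proof has two steps. We first show that personalization brings the loss of each block below the value of the global proximal step, with a surplus. We then show that the surplus pays for synchronization. The source sequence is fixed throughout, so $L_b$ and $p_b$ are deterministic.

\subsection{Sufficient Decrease}
\subsubsection{Decrease Due to Personalization}

\begin{lemma}\label{lem:local}
Let $(a,a')$ be a finitely supported random pair that has the same law as $(a',a)$ and satisfies $\Delta(a,a')\le\rho$. Let $\tau$ be uniform on $[B]$ and independent of the pair. Under \textsc{Personalize}$(a,a',\rho,\tau)$,
\begin{align*}
\E\sum_{t\in I_b}\ell_t(\alpha_t)\le\E\min_uF_b(u;a,a')+\frac\rho4=\E L_b(a)-\frac{\E(L_b(a)-L_b(a'))^2}{4\rho B}+\frac\rho4 .
\end{align*}
\end{lemma}
\begin{proof}
Number the times of the block by $i\in[B]$. Put $\bar\ell_i=\frac12(\ell_i(a)+\ell_i(a'))$ and $z_i=\ell_i(a)-\ell_i(a')$, so that $|z_i|\le\rho$. Given the pair and $\tau$, the expected loss at time $i$ is
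\begin{align*}
\bar\ell_i+\frac{z_i}2\quad\text{if }i\le\tau,\qquad\qquad\bar\ell_i-\frac{z_\tau z_i}{2\rho}\quad\text{if }i>\tau .
\end{align*}
By symmetry and independence, $\E[z_i\mathbf 1\{i\le\tau\}]=0$ and $\E\sum_i\bar\ell_i=\E L_b(a)$. For a fixed pair, the remaining terms average over $\tau$ to
\begin{align*}
-\frac1{2\rho B}\sum_{1\le r<i\le B}z_rz_i=-\frac{(\sum_iz_i)^2-\sum_iz_i^2}{4\rho B}\le-\frac{(L_b(a)-L_b(a'))^2}{4\rho B}+\frac\rho4 .
\end{align*}
Taking the expectation over the pair and comparing with \eqref{eq:minF} proves the lemma.
\end{proof}

\subsubsection{Decrease Due to the Global Model}
We record the standard properties of \eqref{eq:prox}.

\begin{claim}\label{claim:prox}
Let $p^+=\prox_\eta(p,f)$, $m=\env_\eta(p,f)$ and $g=\langle p,f\rangle-m$. Then:
\begin{enumerate}
\item[(a)] $\min f\le m\le\max f$, and $m-f(w)=\frac1\eta\ln\frac{p^+(w)}{p(w)}$ for every $w$;
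\item[(b)] $\KL(p\|p^+)=\eta g$, and in particular $g\ge0$;
\item[(c)] if $\eta(\max f-\min f)\le1$, then $g\le\eta\Var_p(f)$.
\end{enumerate}
\end{claim}

Let $m_b=\env_\eta(p_b,L_b)$ and $G_b=\langle p_b,L_b\rangle-m_b\ge0$. The gap $G_b$ is the price of using a stale global model in block $b$. For every $a^*\in\calA$, Claim~\ref{claim:prox}(a) telescopes to
\begin{align}\label{eq:tele1}
\sum_{b=1}^n\big(m_b-L_b(a^*)\big)=\frac1\eta\ln\frac{p_{n+1}(a^*)}{p_1(a^*)}\le4B\ln N .
\end{align}

\subsubsection{Overall Decrease}
The codes $a_b,a_b'$ are independent with law $p_b$, so $\E(L_b(a_b)-L_b(a_b'))^2=2\Var_{p_b}(L_b)$. Since $0\le L_b\le B$, Claim~\ref{claim:prox}(c) gives $\Var_{p_b}(L_b)\ge4BG_b$. Lemma~\ref{lem:local} with $\rho=1$ now yields
\begin{align*}
\E\sum_{t\in I_b}\ell_t(\alpha_t)\le\langle p_b,L_b\rangle-2G_b+\frac14=m_b-G_b+\frac14 .
\end{align*}
We sum over $b$ by linearity of expectation, so the reuse of $\tau$ is harmless. With \eqref{eq:tele1},
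\begin{align}\label{eq:dec1}
\E\sum_{t=1}^T\ell_t(\alpha_t)-\sum_{t=1}^T\ell_t(a^*)\le4B\ln N+\frac n4-\sum_{b=1}^nG_b .
\end{align}

\subsection{Bound on the Communication}
The next lemma applies to both algorithms.

\begin{lemma}\label{lem:comm}
Suppose that the pairs have laws $\Pi_1,\dots,\Pi_n$ and that consecutive pairs are maximally coupled. Suppose also that $\KL(\Pi_b\|\Pi_{b+1})\le2\eta G_b$ for all $b<n$, where $\eta>0$ and $G_1,\dots,G_n\ge0$. Then
\begin{align*}
\kappa\,\E\beta\le\sum_{b=1}^nG_b+\frac TB\Big(2\kappa+\frac{\eta\kappa^2\Lambda^2}4\Big)+\kappa\big(\Lambda+2+\lceil\log_2B\rceil\big).
\end{align*}
\end{lemma}
\begin{proof}
Each block uses one flag bit and at most one personalization bit. The first block uses $\Lambda+\lceil\log_2B\rceil$ further bits, and each later change of the pair uses $\Lambda$ further bits. By Pinsker's inequality, the pair changes after block $b$ with probability at most $\sqrt{\KL(\Pi_b\|\Pi_{b+1})/2}\le\sqrt{\eta G_b}$. The contribution of this change to $\kappa\,\E\beta$ is therefore at most
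\begin{align*}
\kappa\Lambda\sqrt{\eta G_b}\le G_b+\frac{\eta\kappa^2\Lambda^2}4 .
\end{align*}
Sum over $b<n$ and use $n-1\le T/B$.
\end{proof}

In Algorithm~\ref{alg:finite}, Claim~\ref{claim:prox}(b) gives $\KL(\Pi_b\|\Pi_{b+1})=2\KL(p_b\|p_{b+1})=2\eta G_b$, so the lemma applies.

\subsection{Overall Bound}
Add \eqref{eq:dec1} to the bound of Lemma~\ref{lem:comm}. The sums of the $G_b$ cancel, and Claim~\ref{claim:embed} gives
\begin{align*}
T\calR_T\le4B\ln N+\frac{9\kappa T}{4B}+\frac{T\kappa^2\Lambda^2}{16B^2}+\kappa\big(\Lambda+3+\lceil\log_2B\rceil\big).
\end{align*}
By the choice of $B$, the first three terms are at most $4\sqrt{\kappa T\ln N}+4\ln N$, $\frac94\sqrt{\kappa T\ln N}$ and $\kappa\Lambda^2\ln N/16$, respectively. Since $\Lambda=\calO(\ln N)$ and $\log_2B=\calO(\ln(\kappa T))$, Theorem~\ref{thm:finite} follows.\qed

\section{Proof of Theorem~\ref{thm:general}}\label{sec:proof2}

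We follow the same two steps. The new difficulty is that personalization acts on the losses of the leaves, while the internal nodes are updated with the values $m_b$. Claim~\ref{claim:nested} below connects the two.

Fix the source sequence. Then all $p_b^v$ and $m_b(v)$ are deterministic and do not depend on $k$ or $\tau$. For block $b$, let $v_0,\dots,v_J$ be the random path of the global model. For internal nodes $v$ and for $j\in[J]$, define
\begin{align*}
g_b(v):=\langle p_b^v,m_b\rangle-m_b(v),\qquad G_b:=\E L_b(v_J)-m_b(o),\qquad V_{b,j}:=\E\Var\big(L_b(v_J)\mid v_{j-1}\big).
\end{align*}
We have $g_b(v)\ge0$ by Claim~\ref{claim:prox}(b). Also $\E g_b(v_{j-1})=\E m_b(v_j)-\E m_b(v_{j-1})$, and hence
\begin{align}\label{eq:Gsum}
G_b=\sum_{j=1}^J\E g_b(v_{j-1})\ge0 .
\end{align}

\subsection{Sufficient Decrease}
\subsubsection{Decrease Due to Personalization}
Condition on $k=j$. The pair $(a_b,a_b')$ has the symmetric law $\Pi_b^j$ and is independent of $\tau$. Each of its entries has the law of $v_J$. The entries are independent and identically distributed given their common ancestor at depth $j-1$, so $\E(L_b(a_b)-L_b(a_b'))^2=2V_{b,j}$. Apply Lemma~\ref{lem:local} with $\rho=\rho_j\le4$ and average over $j$. Using the definition of $\eta_j$,
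\begin{align}\label{eq:local2}
\E\sum_{t\in I_b}\ell_t(\alpha_t)\le\E L_b(v_J)-\sum_{j=1}^J\frac{\pi_jV_{b,j}}{2\rho_jB}+1=m_b(o)+G_b-5\sum_{j=1}^J\eta_jV_{b,j}+1 .
\end{align}

\begin{claim}\label{claim:nested}
For every block, $G_b\le\frac52\sum_{j=1}^J\eta_jV_{b,j}$.
\end{claim}

By Claim~\ref{claim:nested}, the right side of \eqref{eq:local2} is at most $m_b(o)-G_b+1$.

\subsubsection{Decrease Due to the Global Model}
Let $v$ be a node at depth $j-1$ and let $w$ be one of its at most $N_j$ children. By Claim~\ref{claim:prox}(a),
\begin{align*}
\sum_{b=1}^n\big(m_b(v)-m_b(w)\big)=\frac1{\eta_j}\ln\frac{p_{n+1}^v(w)}{p_1^v(w)}\le\frac{h_j}{\eta_j}=10B\Gamma\sqrt{\rho_jh_j}.
\end{align*}
Summing along the path from the root to any leaf $a$ gives
\begin{align}\label{eq:tele2}
\sum_{b=1}^nm_b(o)\le\sum_{t=1}^T\ell_t(a)+10B\Gamma^2 .
\end{align}

\subsubsection{Overall Decrease}
Every $a^*\in\calA$ is within $2^{-J}\le T^{-1/2}$ of a leaf. Combining this with \eqref{eq:local2}, Claim~\ref{claim:nested} and \eqref{eq:tele2}, we get
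\begin{align}\label{eq:dec2}
\E\sum_{t=1}^T\ell_t(\alpha_t)-\sum_{t=1}^T\ell_t(a^*)\le\sqrt T+10B\Gamma^2+n-\sum_{b=1}^nG_b .
\end{align}

\subsection{Bound on the Communication}
A sample from $\Pi_b^j$ makes one transition into each depth $i<j$ and two transitions into each depth $i\ge j$. Each transition into depth $i$ starts from a node with the law of $v_{i-1}$. The chain rule for relative entropy and Claim~\ref{claim:prox}(b) give
\begin{align*}
\KL(\Pi_b^j\|\Pi_{b+1}^j)=\sum_{i<j}\eta_i\,\E g_b(v_{i-1})+2\sum_{i\ge j}\eta_i\,\E g_b(v_{i-1})\le2\eta_JG_b .
\end{align*}
The inequality uses \eqref{eq:Gsum} and the fact that $\eta_i=\sqrt{h_i/\rho_i}/(10B\Gamma)$ increases with $i$. Thus Lemma~\ref{lem:comm} applies with $\eta=\eta_J$, conditionally on each value of $k$. Its bound does not depend on that value, so it also holds unconditionally.

\subsection{Overall Bound}
Adding this bound to \eqref{eq:dec2} and applying Claim~\ref{claim:embed}, we obtain
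\begin{align*}
T\calR_T\le\sqrt T+10B\Gamma^2+\frac{3\kappa T}B+\frac{T\kappa^2\Lambda^2}{40B^2\Gamma}\sqrt{\frac{h_J}{\rho_J}}+\kappa\big(\Lambda+3+\lceil\log_2B\rceil\big).
\end{align*}
The definitions give $2\le\Gamma\le7\sqrt{h_J}$, $\Lambda\le3h_J$ and $1/\rho_J\le\sqrt T$. Since $\sqrt{\kappa T}/\Gamma\le B\le\sqrt{\kappa T}/\Gamma+1$, the first three terms add up to at most $14\Gamma\sqrt{\kappa T}+70\Gamma\sqrt{h_J}$. The fourth term is at most $\kappa\Gamma h_J^{5/2}T^{1/4}$, and the last is $\calO(\kappa h_J+\kappa\ln(\kappa T))$. Dividing by $T$ proves Theorem~\ref{thm:general}.\qed

\section{Lower Bounds}\label{sec:lower}

The order $1/\sqrt T$ in part (i) below is known \cite{GLL04}; we give a direct argument for completeness. Part (ii) adapts the usual lower bound for prediction with experts \cite{CL06}.

\begin{proposition}\label{prop:lower}
Let $\delta=0$ and $M\ge2$.

(i) For scalar quantizers and $T\ge M$, every code has $\calR_T\ge1/(16M^{5/2}\sqrt T)$.

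(ii) For all $s\ge0$ and $N\ge2$, there are a distortion measure and a class of $N$ codes satisfying {\bf A.1} and {\bf A.2} for which every code has $\calR_T\ge c\sqrt{\kappa\ln N/T}$ once $T$ is large enough. Here $c>0$ is an absolute constant.
\end{proposition}
\begin{proof}
In both parts we bound the supremum in \eqref{eq:red} from below by an average over random source sequences.

(i) Let the $x_t$ be independent and uniform on $\{0,\frac1M,\dots,1\}$. Given $y_1,\dots,y_{t-1}$, which are independent of $x_t$, the decoder has at most $M$ possible outputs. Two of the $M+1$ source values share a nearest output, and their squared errors add up to at least $1/(2M^2)$. The expected distortion at each time is therefore at least $D:=1/(2M^2(M+1))$.

Consider the quantizer that represents $0$ and $\frac1M$ by their midpoint and all other values exactly, and the one that does the same with $\frac1M$ and $\frac2M$. Both have expected distortion $D$. Their total distortions differ by $S/(4M^2)$, where $S=\sum_t(\mathbf 1\{x_t=0\}-\mathbf 1\{x_t=\frac2M\})$. The better of the two thus has expected total distortion $TD-\E|S|/(8M^2)$.

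Put $\nu=\E S^2=2T/(M+1)\ge T/M\ge1$. Then $\E S^4\le\nu+3\nu^2\le4\nu^2$. H\"older's inequality gives $\E|S|\ge\nu^{3/2}/(\E S^4)^{1/2}\ge\sqrt\nu/2$, and (i) follows.

(ii) Source letters are pairs $(\mathbf w,\xi)$, where $\mathbf w$ is a nonempty word over $[M]$ of length at most $\kappa$ and $\xi\in\{0,1\}^N$. Reproduction letters are pairs $(\hat{\mathbf w},a)$, where $\hat{\mathbf w}$ is such a word and $a\in[N]$. The distortion is $0$ if $\hat{\mathbf w}=\mathbf w$ and $\xi_a=1$, and it is $1$ otherwise.

Divide time into frames of length $\kappa$. Reference code $a$ sends the last entry of $\mathbf w$. At position $i$ of a frame, its decoder outputs the last $i$ channel symbols together with $a$. This decoder has memory $s$.

For each frame, draw $w_1,\dots,w_\kappa\in[M]$ and $\xi$ independently and uniformly. The source letter at position $i$ is $((w_1,\dots,w_i),\xi)$. For any code, the channel symbols before the frame are independent of these draws. Given those symbols, the decoder has at most $M^i$ possible outputs at position $i$, and each fixed output has zero distortion with probability at most $M^{-i}/2$. By the union bound, the expected total distortion is at least $T/2$.

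Let $r=\lfloor T/\kappa\rfloor$, and let $S_a$ count the complete frames in which $\xi_a=1$. The $S_a$ are independent $\mathrm{Binomial}(r,\frac12)$ variables, and code $a$ has total distortion at most $T-\kappa S_a$. Hence
\begin{align*}
T\calR_T\ge\kappa\,\E\max_a\big(S_a-\tfrac r2\big)-\tfrac\kappa2 .
\end{align*}
By the central limit theorem and uniform integrability, $\frac2{\sqrt r}\E\max_a(S_a-\frac r2)$ converges to the expected maximum of $N$ independent standard normal variables. That expectation is at least an absolute constant times $\sqrt{\ln N}$, which proves (ii).
\end{proof}

\section{Conclusion}
We have shown that the minimax distortion redundancy of zero-delay scalar quantization of individual sequences has order $1/\sqrt T$. For finite classes we have also found its worst-case dependence on the class size and the decoder memory. Both results come from personalizing a global model to each block of the source with a single bit.

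Three questions remain. Our bounds for scalar quantizers do not match in their dependence on $M$. Our guarantee is in expectation, and because $\tau$ and $k$ are drawn only once we claim no concentration. Finally, the tree for scalar quantizers can have up to $(2\sqrt T)^M$ leaves, and it would be useful to reach the optimal rate in time polynomial in both $M$ and $T$.

\appendix

\section{Preliminaries}

\subsection{Proof of Claim~\ref{claim:embed}}
The encoder simulates the reference codes, so it knows all past losses and can run the selection rule. It keeps a first-in first-out queue of bits. At time $t$ it first appends the message released at $t$, if there is one. If the queue is then nonempty, it removes the first bit and sends it as the channel symbol, which is possible because $M\ge2$. We call such a $t$ a \emph{control time}. Otherwise it sends the symbol that the reference code $\alpha_t$ sends at time $t$.

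By induction on $t$, the decoder knows which times are control times. If the bits received so far end in the middle of a message, which it detects because messages are prefix-free, then $t$ is a control time. Otherwise it has decoded exactly the first $i$ messages for some $i$. It then knows $t_{i+1}$, and $t$ is a control time if and only if $t_{i+1}\le t$.

At a control time the decoder outputs an arbitrary letter. At any other time it has received all released messages, so it knows $\alpha_t$, and it applies the decoder of $\alpha_t$ to $y_{t-s},\dots,y_t$.

Every release time is a control time. Hence, if none of $t-s,\dots,t$ is a control time, the active code is constant on this window and the window contains exactly the symbols of that code. The distortion at time $t$ is then $\ell_t(\alpha_t)$. There are at most $(s+1)\beta$ other times, and each has distortion at most $1$.\qed

\subsection{Proof of Claim~\ref{claim:entropy}}
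Under the hypothesis of (ii), moving every level by at most $\epsilon$ in $\|\cdot\|_\infty$ changes $\min_id(x,c_i)$ by at most $K\epsilon$. Divide $[0,1]$ into $\lceil K2^{j-1}\rceil\le K2^j$ equal intervals, and round each coordinate of each level to the midpoint of its interval. This changes the loss by at most $2^{-j}$. Thus $N_j\le\lceil K2^{j-1}\rceil^{Mq}$, which proves (ii). Squared error on $[0,1]$ has $K=2$ and $q=1$, so $N_j\le2^{jM}$. This gives the first bound in (i).

For the second bound, write
\begin{align*}
\min_i(x-c_i)^2=x^2-f_{\mathbf c}(x),\qquad f_{\mathbf c}(x):=\max_i(2xc_i-c_i^2).
\end{align*}
Then $\Delta(\mathbf c,\mathbf c')=\|f_{\mathbf c}-f_{\mathbf c'}\|_\infty$, and each $f_{\mathbf c}:[0,1]\to[-1,1]$ is convex and $2$-Lipschitz. Bronshtein's theorem \cite{Bro76} states that, for $0<\epsilon\le1$, the set of all such functions can be covered by $\exp(\calO(\epsilon^{-1/2}))$ balls of radius $\epsilon$ in the supremum norm. Take $\epsilon=2^{-j-1}$, and choose one quantizer from each ball that contains some $f_{\mathbf c}$. Every quantizer is within $2^{-j}$ of a chosen one, so $\ln N_j\le C_02^{j/2}$.\qed

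\section{Omitted Details from Section~\ref{sec:proof1} -- Proof of Claim~\ref{claim:prox}}
By \eqref{eq:prox}, $e^{-\eta m}$ is an average of the values $e^{-\eta f(w)}$, and $p^+(w)=p(w)e^{\eta(m-f(w))}$. This proves (a). It also gives $\KL(p\|p^+)=\sum_wp(w)\,\eta(f(w)-m)=\eta g$, which is (b).

For (c), let $Y=\eta(\langle p,f\rangle-f(w))$ with $w\sim p$. Then $\E Y=0$ and $|Y|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
\begin{align*}
\eta g=\ln\E e^Y\le\ln(1+\E Y^2)\le\eta^2\Var_p(f).
\end{align*}
Dividing by $\eta$ proves (c).\qed

\section{Omitted Details from Section~\ref{sec:proof2} -- Proof of Claim~\ref{claim:nested}}
We drop the block index $b$. For a node $v$, let $\bar L(v)$ and $\sigma^2(v)$ be the mean and variance of $L(v_J)$, given that the random path passes through $v$. Put $G(v)=\bar L(v)-m(v)$. Then $G(o)=G_b$, and $G$ vanishes at the leaves. For an internal node $v$,
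\begin{align}\label{eq:rec}
G(v)=g(v)+\langle p^v,G\rangle .
\end{align}
In particular, $G\ge0$ at every node.

Let $v$ have depth $j-1$. By \eqref{eq:diam}, the values of $L$ on the leaves below $v$ lie in an interval of length $\rho_jB$. For every child $w$ of $v$, this interval contains $\bar L(w)$. It also contains $m(w)$, by Claim~\ref{claim:prox}(a) and induction from the leaves. Hence $0\le G(w)\le\rho_jB$. Since $\eta_j\rho_jB=\pi_j/10\le1$, Claim~\ref{claim:prox}(c) applies at $v$. Writing $m=\bar L-G$, we obtain
\begin{align*}
g(v)\le\eta_j\Var_{p^v}(m)\le2\eta_j\Var_{p^v}(\bar L)+2\eta_j\langle p^v,G^2\rangle\le2\eta_j\sigma^2(v)+\frac{\pi_j}5\langle p^v,G\rangle .
\end{align*}
The last step uses the law of total variance and the bound $G(w)^2\le\rho_jB\,G(w)$.

Substitute this into \eqref{eq:rec} and average over $v=v_{j-1}$. With $\gamma_j:=\E G(v_j)$, we get
\begin{align*}
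\gamma_{j-1}\le2\eta_jV_{b,j}+\Big(1+\frac{\pi_j}5\Big)\gamma_j,\qquad\gamma_J=0 .
\end{align*}
Because $\sum_j\pi_j=1$, we have $\prod_j(1+\pi_j/5)\le e^{1/5}<\frac54$. Unrolling the recursion gives $G_b=\gamma_0\le\frac52\sum_j\eta_jV_{b,j}$.\qed

\end{document}
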